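# Ergodicity of LNQD sequences and estimation of the error law in a nonparametric regression model with linear process errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a stationary linearly negative quadrant dependent (LNQD) sequence has to be ergodic. Let $\mu'$ be the density of the absolutely continuous part of a law $\mu$. All stationary LNQD sequences with marginal $\mu$ are ergodic if and only if Krein's integral $\int\log\mu'(x)(1+x^2)^{-1}dx$ diverges. In that case they are mixing of all orders. If the integral converges, every stationary real sequence is a factor of one of them.

We then consider fixed design regression whose errors are an absolutely summable linear filter of centered, square integrable, stationary LNQD innovations with marginal $\mu$. Under standard conditions on the regression function, design, kernel and bandwidth, the residuals of the weighted kernel estimator recover the error law in the Lévy metric if the filter has constant sign or Krein's integral diverges. In every other case, no estimator is consistent for all such innovations.

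**MSC:** 60G10; 60E15; 62G08

**Keywords:** LNQD sequence; ergodicity; Krein's condition; linear process; weighted kernel estimator

## 1 Introduction

Suppose that an unknown function $g$ on $[0,1]$ is observed at fixed points through

$$Y_i=g(t_i)+\varepsilon_i\quad(1\le i\le n),\qquad \varepsilon_i=\sum_{j\in\mathbf Z}a_je_{i-j},\tag{1.1}$$

where the innovations $e=\{e_i\}_{i\in\mathbf Z}$ are strictly stationary. The weighted kernel estimator of Priestley and Chao [1] is

$$g_n(t)=\sum_{i=1}^nY_i\,\frac{t_i-t_{i-1}}{h_n}K\Big(\frac{t-t_i}{h_n}\Big).\tag{1.2}$$

Normal approximation for estimators of this type has been studied under several kinds of negative dependence. Liang and Li [2] treated linear processes with negatively associated (NA) innovations, and Li *et al.* [3] treated LNQD errors. Ding *et al.* [4] combined the two settings, taking LNQD innovations and a summable filter with arbitrary signs.

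**Definition 1.1** ([5]) A pair $(X,Y)$ is negative quadrant dependent (NQD) if $\mathrm P(X\le x,Y\le y)\le \mathrm P(X\le x)\mathrm P(Y\le y)$ for all real $x,y$.

**Definition 1.2** ([6]) A *positive form* in $e$ with support $A$ is a sum $\sum_{i\in A}u_ie_i$, where $A$ is finite and all $u_i>0$. The sequence $e$ is LNQD if any two positive forms with disjoint supports are NQD.

In the model of [4], the hypothesis concerns positive forms, whereas the observed errors may have coefficients of both signs. This raises a question more basic than a rate of convergence. *Do the data determine the law of the errors? Are the innovations even ergodic?* For independent errors, estimation of the error law from residuals is well understood; see Akritas and Van Keilegom [7].

Ergodicity is known under the stronger NA property of Joag-Dev and Proschan [8]. Building on Lebowitz [9], Newman [6] showed that stationary square integrable NA sequences are ergodic and that uncorrelated groups of NA variables are independent. Alishahi *et al.* [10] proved tail triviality for stationary binary NA sequences. For LNQD variables, Newman [6] obtained a central limit theorem, and independence when *all* correlations vanish. Matuła [11] proved a strong law of large numbers under pairwise NQD alone. None of these results settles ergodicity under LNQD, and we know of no earlier discussion of it.

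We show that the answer is governed by the logarithmic integral of the marginal density, which appears in Krein's prediction theorem [12]. The positive results combine that theorem with a Hölder argument used by Petersen [13] for moment problems.

The negative results start from the known fact that distinct multivariate laws can have the same projections in a cone of directions; see Bélisle *et al.* [14] and Cuesta-Albertos *et al.* [15]. Our contribution is to realize this inside a stationary LNQD sequence, for every marginal with convergent logarithmic integral and every summable filter with both signs. A factorization theorem of Bourgain [16] then allows an arbitrary stationary real sequence to be hidden from all positive forms.

Throughout, $C$ is a positive constant that may change from line to line, $\mathbf i=\sqrt{-1}$, and stationarity is strict. Section 2 states the results, Section 3 contains the lemmas, and Section 4 completes the proofs.

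## 2 Assumptions and main results

Let $\mu$ be a probability law on $\mathbf R$, and let $\mu'$ be the density of its absolutely continuous part. Put

$$\Lambda(\mu)=\int_{\mathbf R}\frac{\log\mu'(x)}{1+x^2}\,dx\in[-\infty,\infty).$$

Write $\mathcal P(\mu)$ for the set of laws of stationary LNQD sequences with marginal $\mu$. Let $T$ be the shift, $(Tx)_i=x_{i+1}$. A stationary sequence $e$ is *mixing of all orders* if, for every $r\ge2$ and all bounded measurable $f_1,\dots,f_r$,

$$\mathrm E\prod_{l=1}^rf_l(T^{n_l}e)\to\prod_{l=1}^r\mathrm Ef_l(e)\quad\text{as }\min_l(n_{l+1}-n_l)\to\infty .\tag{2.1}$$

In model (1.1), $G_P$ is the distribution function of $\varepsilon_0$ when $e$ has law $P$, and $G_n$ is the empirical distribution function of the residuals $Y_i-g_n(t_i)$, $1\le i\le n$. The Lévy distance is denoted by $L$.

The regression results use the following assumptions.

(A1) $\mu$ has mean zero and finite variance, the law of $e$ belongs to $\mathcal P(\mu)$, and $\sum_j|a_j|<\infty$.

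(A2) $g$ is continuous on $[0,1]$. The kernel $K$ is Lipschitz, vanishes outside $[-1,1]$ and has integral one.

(A3) $0=t_0<\dots<t_n=1$ with $C^{-1}\le n(t_i-t_{i-1})\le C$. Moreover, $h_n\to0$ and $nh_n\to\infty$.

**Remark 2.1** Theorems 2.1 and 2.2 do not use (A1)-(A3), and they need no moments except where stated. No rate of decay of the covariances is assumed anywhere.

**Theorem 2.1** *For any probability law $\mu$ on $\mathbf R$, the following are equivalent:*

(a) $\Lambda(\mu)=-\infty$;

(b) *every stationary LNQD sequence with marginal $\mu$ is ergodic;*

(c) *every stationary LNQD sequence with marginal $\mu$ is mixing of all orders.*

*If $\mu$ has finite variance, they are also equivalent to:*

(d) *in every such sequence, $\{e_i\}_{i\in A}$ and $\{e_j\}_{j\in B}$ are independent whenever $A,B$ are disjoint and $\mathrm{Cov}(e_i,e_j)=0$ for all $i\in A$, $j\in B$.*

When (a) fails, an LNQD sequence can carry any stationary real sequence inside it.

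**Theorem 2.2** *Let $\Lambda(\mu)>-\infty$. There are a stationary 1-dependent NA sequence $e^*$ with marginal $\mu$ and a Borel map $\Psi:\mathbf R^{\mathbf Z}\to\mathbf R$ with the following property. For every stationary real sequence $\xi=\{\xi_i\}_{i\in\mathbf Z}$ there is, on an extension of its probability space, a stationary LNQD sequence $e$ with marginal $\mu$ such that:*

(1) *$\xi_i=\Psi(T^ie)$ almost surely for all $i$;*

(2) *each positive form in $e$ is independent of $\xi$ and has the same law as the corresponding form in $e^*$;*

(3) *$e_i$ and $e_j$ are independent whenever $|i-j|\ge2$;*

(4) *$e$ is ergodic, weakly mixing or mixing exactly when $\xi$ has the same property.*

**Theorem 2.3** *Assume* (A1)-(A3).

(1) *If $\Lambda(\mu)=-\infty$, or if all nonzero $a_j$ have the same sign, then*

$$\sup_{P\in\mathcal P(\mu)}\mathrm E_P\,L(G_n,G_P)\to0 .$$

(2) *If $\Lambda(\mu)>-\infty$ and the $a_j$ take both signs, then there are $P_0,P_1\in\mathcal P(\mu)$ and $c>0$ such that, for every $n$ and every estimator $\widetilde G_n$,*

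$$\max_{P\in\{P_0,P_1\}}\mathrm E_P\,L(\widetilde G_n,G_P)\ge c .$$

*The estimator may depend on $g$, $\mu$ and $\{a_j\}$. For some $k\ge1$, both laws satisfy $\mathrm{Cov}(e_0,e_j)=0$ unless $|j|\in\{0,k\}$.*

**Corollary 2.1** *Assume* (A1)-(A3), *and let the $a_j$ take both signs. The conclusion of Theorem* 2.3(1) *holds if $\mu'$ vanishes on a set of positive Lebesgue measure, or if $\int \exp(\delta x)\,\mu(dx)<\infty$ for some $\delta\neq0$. The conclusion of Theorem* 2.3(2) *holds for every Student law with finite variance. For densities proportional to $\exp(-|x|^\beta)$, $\beta>0$, the error law can be estimated consistently throughout $\mathcal P(\mu)$ if and only if $\beta\ge1$.*

**Remark 2.2** The assumptions on the innovations in [4] therefore do not imply ergodicity, even if all moments are finite and the covariances vanish beyond lag one. Normal approximation need not reveal this. Under (A1), if $K\ge0$ and all $a_j\ge0$, then $g_n(t)$ has exactly the same law for every sequence $e$ of Theorem 2.2 as for $e^*$.

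**Remark 2.3** The examples show that two familiar tools for NA variables do not extend to LNQD variables.

First, covariances do not control characteristic functions of blocks with mixed signs. The law $P_1$ constructed for Theorem 2.3(2) is an equal mixture of two $k$-dependent laws. Under these, $\mathrm E\exp(\mathbf is\varepsilon_0)$ takes different values $\psi,\psi'$ for some $s$. For a finite filter and all large $n$, it follows that under $P_1$

$$\mathrm E\exp(\mathbf is(\varepsilon_0+\varepsilon_n))-\big(\mathrm E\exp(\mathbf is\varepsilon_0)\big)^2=(\psi-\psi')^2/4\ne0,$$

although the two groups of innovations are uncorrelated. The block inequality in the proof of Lemma 3.8 of [4] thus needs further justification when the weights have both signs. No result of [4] is used here.

Second, truncation does not preserve the LNQD property. If $\{\max(-M,\min(e_i,M))\}$ is LNQD for arbitrarily large $M$, these sequences are ergodic by Theorem 2.1. They are increasing factors that generate $e$, so $e$ is ergodic too. In our non-ergodic examples, all sufficiently high truncations therefore fail to be LNQD.

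## 3 Some preliminary lemmas

Write $\widehat\nu(s)=\int \exp(\mathbf i\langle s,x\rangle)\,\nu(dx)$, and identify an integrable function $q$ with the measure $q\,dx$. Let $m(dx)=dx/(\pi(1+x^2))$, and let $F$ be the distribution function of $\mu$. The Hardy spaces $H^1$ and $H^\infty$ of the upper half-plane are identified with their boundary values. A function in $H^\infty$ is *inner* if it has modulus one a.e. on $\mathbf R$.

The first three lemmas are known.

**Lemma 3.1** ([17, Chapter II])

(1) *A finite complex measure $\nu$ on $\mathbf R$ satisfies $\widehat\nu=0$ on $[0,\infty)$ if and only if $\nu=q\,dx$ with $q\in H^1$.*

(2) *For $p\in\{1,\infty\}$, a nonnegative $w\in L^p(\mathbf R)$ is the modulus of a nonzero element of $H^p$ if and only if $\int\log w\,dm>-\infty$.*

(3) *If $\phi\in H^\infty$, then $\int\phi\,dm=\phi(\mathbf i)$. If also $|\phi|$ is essentially bounded away from zero on $\mathbf R$, then $\phi=\theta_0\phi_0$, where $\theta_0$ is inner and $\phi_0,1/\phi_0\in H^\infty$.*

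**Lemma 3.2** ([16]) *Every measurable function of modulus one on $\mathbf R$ equals $\phi_1\overline{\phi_2}$ a.e. for some $\phi_1,\phi_2\in H^\infty$.*

Bourgain proves this on the circle for all bounded functions with integrable log-modulus. The Cayley transform carries it to the line.

**Lemma 3.3** ([6]) *If $(U,V)$ is a square integrable NQD pair, then for all real $s,t$,*

$$\big|\mathrm E\exp(\mathbf isU+\mathbf itV)-\mathrm E\exp(\mathbf isU)\,\mathrm E\exp(\mathbf itV)\big|\le|st|\,|\mathrm{Cov}(U,V)|.$$

A stationary square integrable LNQD sequence has nonpositive covariances at nonzero lags. Letting $n\to\infty$ in $n^{-1}\mathrm{Var}(e_1+\dots+e_n)\ge0$ therefore gives

$$\sum_{j\ne0}|\mathrm{Cov}(e_0,e_j)|\le\mathrm{Var}(e_0).\tag{3.1}$$

For $A\subset\mathbf Z$, let $\mathcal A_A$ be the complex linear span of the constants and the variables $\exp(\mathbf iU)$, where $U$ runs over the positive forms with support in $A$.

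**Lemma 3.4** *Let $\Lambda(\mu)=-\infty$ and $1<p<\infty$. Suppose that each $e_i$ has law $\mu$, with an arbitrary joint law.*

(1) *For finite $A$, real $v_j$ and $\delta>0$, some element of $\mathcal A_A$ is within $\delta$ of $\exp(\mathbf i\sum_{j\in A}v_je_j)$ in $L^p$. Its coefficients and frequencies can be chosen independently of the joint law.*

(2) *For every $A\subset\mathbf Z$, the space $\mathcal A_A$ is dense in $L^p(\sigma(e_i:i\in A))$.*

*Proof of Lemma 3.4* We first recall the proof of Krein's theorem that $\{\exp(\mathbf isx):s\ge0\}$ has dense span in $L^r(\mu)$ for $1<r<\infty$. Let $r'$ be the conjugate exponent, and let $f\in L^{r'}(\mu)$ annihilate these functions. By Lemma 3.1(1), $f\,d\mu=q\,dx$ with $q=f\mu'\in H^1$. Since

$$\log|q|=\frac1{r'}\log\big(|f|^{r'}\mu'\big)+\frac1r\log\mu'\le|f|^{r'}\mu'+\frac1r\log\mu',$$

we have $\int\log|q|\,dm=-\infty$. Lemma 3.1(2) gives $q=0$, so $f=0$ in $L^{r'}(\mu)$.

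Now let $N=|A|\ge1$. Choose functions $Q_j$ in this span that are within $\delta'$ of $\exp(\mathbf iv_jx)$ in $L^{pN}(\mu)$. Then $\prod_{j\in A}Q_j(e_j)\in\mathcal A_A$. Expanding the product and using Hölder's inequality gives

$$\Big\|\prod_{j\in A}Q_j(e_j)-\prod_{j\in A}\exp(\mathbf iv_je_j)\Big\|_p\le(1+\delta')^N-1 .$$

This proves (1). Part (2) follows because the exponentials of all finite real combinations have dense span, by Fourier uniqueness and martingale convergence. □

We turn to the constructions. A *half-line* means a set $(-\infty,x]$ or $(x,\infty)$. Call a finite real signed measure $\kappa$ on $\mathbf R^2$ *admissible* if

$$\widehat\kappa=0\ \text{ on }[0,\infty)^2,\qquad \kappa\ge-\tfrac18\,\mu\otimes\mu,\qquad|\kappa(I\times J)|\le\tfrac18\,\mu(I)\mu(J)\tag{3.2}$$

for all half-lines $I,J$. Put $b(x)=1-F(x)-F(x-)$ and

$$\pi_\kappa=\big(1-\tfrac12b(x)b(y)\big)\,\mu(dx)\mu(dy)+\kappa .\tag{3.3}$$

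For $\kappa=0$ this is a Farlie-Gumbel-Morgenstern law.

**Lemma 3.5** *If $\kappa$ is admissible, then $\pi_\kappa$ is the law of an NQD pair with both marginals equal to $\mu$.*

*Proof of Lemma 3.5* Since $|b|\le1$, the measure $\pi_\kappa$ is nonnegative. For independent $X,X'$ with law $\mu$,

$$\int_{(-\infty,x]}\big(F(y)+F(y-)\big)\mu(dy)=\mathrm P(X'\le X\le x)+\mathrm P(X'<X\le x)=F(x)^2.$$

Hence $\int_{(-\infty,x]}b\,d\mu=B(x)$, where $B=F(1-F)$. In particular $\int b\,d\mu=0$.

As $\kappa$ is real, $\widehat\kappa$ vanishes on both coordinate axes, so both marginals of $\kappa$ are zero. Thus $\pi_\kappa$ has marginals $\mu$. It also follows that the four quadrants at a point $(x,y)$ have $\kappa$-measure $\pm D$, where $D=\kappa((-\infty,x]\times(-\infty,y])$.

Apply (3.2) to the quadrant of least $\mu\otimes\mu$-measure. Since $\min(F,1-F)\le2B$, we get $|D|\le\frac12B(x)B(y)$. Therefore

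$$\pi_\kappa\big((-\infty,x]\times(-\infty,y]\big)=F(x)F(y)-\tfrac12B(x)B(y)+D\le F(x)F(y).\qquad\square$$

Fix an integer $k\ge1$ and a measurable family $\{\kappa_z\}$ of admissible measures, indexed by a Borel subset of $\mathbf C$. Let $Z=\{Z_i\}$ be any stationary sequence of indices, and let $\eta=\{\eta_i\}$ be independent fair bits, independent of $Z$.

Call $(i,i+k)$ a *matched pair* if $\eta_i=1$ and $\eta_{i+k}=0$. No site lies in two matched pairs. Conditionally on $(\eta,Z)$, generate independently

$$(e_i,e_{i+k})\sim\pi_{\kappa_{Z_i}}\ \text{ for each matched pair},\qquad e_j\sim\mu\ \text{ for each remaining site}.\tag{3.4}$$

**Lemma 3.6** *The sequences $e$ and $Z$ in* (3.4) *are jointly stationary and have the following properties.*

(1) *Each positive form in $e$ is independent of $Z$, and its law is the same as when all $\kappa_z=0$.*

(2) *The sequence $e$ is LNQD with marginal $\mu$. The variables $e_i,e_j$ are independent unless $|i-j|\in\{0,k\}$.*

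(3) *If $Z$ is a nonrandom constant sequence, then $e$ is NA and $k$-dependent.*

*Proof of Lemma 3.6* The construction commutes with the shift, which gives stationarity. Given $(\eta,Z)$, each $e_i$ has law $\mu$, and $(e_i,e_j)$ has law $\mu\otimes\mu$ if $|i-j|\notin\{0,k\}$. The same statements then hold unconditionally.

Let $U=\sum_{i\in A}u_ie_i$ be a positive form and let $s\ge0$. By (3.2), $\mathrm E[\exp(\mathbf isU)\mid\eta,Z]$ is the product of the factors $\widehat{\pi_0}(su_i,su_{i+k})$ over the matched pairs contained in $A$ and the factors $\widehat\mu(su_j)$ over the other sites of $A$. Which matched pairs are contained in $A$ is determined by $\eta_A=\{\eta_i\}_{i\in A}$. Hence

$$\mathrm P(U\le x\mid\eta,Z)=H_U(x,\eta_A),\tag{3.5}$$

where $H_U$ involves neither $Z$ nor the family $\{\kappa_z\}$. This proves (1).

An NQD pair is NA, and a union of independent NA families is NA [8]. So $e$ is conditionally NA given $(\eta,Z)$. If $V$ is a positive form whose support $A'$ is disjoint from $A$, it follows that

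$$\mathrm P(U\le x,V\le y)\le\mathrm E\big[H_U(x,\eta_A)H_V(y,\eta_{A'})\big]=\mathrm P(U\le x)\,\mathrm P(V\le y),$$

because $\eta_A$ and $\eta_{A'}$ are independent. This proves (2).

If $Z$ is nonrandom, the conditional law of the whole vector $\{e_i\}_{i\in A}$ depends only on $\eta_A$. The last argument then applies to arbitrary increasing functions and shows that $e$ is NA. If $A$ and $A'$ are more than $k$ apart, no matched pair meets both. The two vectors are then conditionally independent, with conditional laws determined by $\eta_A$ and $\eta_{A'}$ respectively. Hence they are independent. □

The next lemma constructs admissible measures from which the index $z$ can be read off exactly. Let $\mathbf T$ be the unit circle, with normalized arc length $d\zeta$.

**Lemma 3.7** *Let $\Lambda(\mu)>-\infty$. There are $M\ge1$, a Borel map $\theta:\mathbf R\to\mathbf T$, an absolutely continuous probability law $\lambda\le M\mu$, and a measurable family $\{\nu_z\}_{z\in\mathbf T}$ of laws on $\mathbf R^2$ with marginals $\lambda$, such that:*

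(1) *$\theta$ is uniformly distributed under $m$;*

(2) *$\nu_z$ is carried by $\{(x,y):\theta(y)=z\theta(x)\}$;*

(3) *$\kappa_z=(\nu_z-\lambda\otimes\lambda)/(8M^2)$ is admissible for every $z\in\mathbf T$.*

*Proof of Lemma 3.7* Put $w_0=\min(\mu',F,1-F)$. By Jensen's inequality,

$$\log F(x)\ge\int_0^1\log\mu'(x-s)\,ds,\qquad\log(1-F(x))\ge\int_0^1\log\mu'(x+s)\,ds .$$

We have $\log\mu'\in L^1(m)$, and translates of $m$ by at most one are bounded by $3m$. Hence $\int\log w_0\,dm>-\infty$.

By Lemma 3.1(2), $w_0=|q|$ for some $q\in H^\infty$. By Lemma 3.2, $|q|/q=\phi_1\overline{\phi_2}$ with $\phi_1,\phi_2\in H^\infty$. Since $|\phi_1||\phi_2|=1$, the function $|\phi_2|$ is bounded away from zero. Factor $\phi_2=\theta_0\phi_0$ as in Lemma 3.1(3).

Set $w=c\,w_0/|\phi_2|^2$, with $c$ chosen so that $\lambda=w\,m$ is a probability law. Then $w\le Mw_0$ a.e. for some $M\ge1$, so $\lambda\le M\mu$. Moreover,

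$$w\theta_0=c\,q\phi_1/\phi_0\in H^\infty .$$

Let $\theta$ be a Borel version of $\theta_0(x)(x-\mathbf i)/(x+\mathbf i)$ with modulus one everywhere. For integers $l\ge1$ and real $s\ge0$, both $\theta^l$ and $\exp(\mathbf isx)\theta^lw$ belong to $H^\infty$ and vanish at $\mathbf i$. Thus

$$\int\theta^l\,dm=0,\qquad\int\exp(\mathbf isx)\,\theta(x)^l\,\lambda(dx)=0 .\tag{3.6}$$

Taking $s=0$ shows that $\theta$ is uniform under both $m$ and $\lambda$. In particular, (1) holds.

Let $\lambda_\zeta$ be a regular conditional law of $x$ under $\lambda$, given $\theta(x)=\zeta$. Define

$$\nu_z=\int_{\mathbf T}\lambda_\zeta\otimes\lambda_{z\zeta}\,d\zeta .$$

This is a measurable family with marginals $\lambda$, and it satisfies (2).

It remains to verify (3.2). By (3.6), for $s\ge0$ the Fourier series of the bounded function $\zeta\mapsto\widehat{\lambda_\zeta}(s)$ contains no negative powers of $\zeta$. Its constant term is $\widehat\lambda(s)$. Parseval's identity gives

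$$\widehat{\nu_z}(s,t)=\int_{\mathbf T}\widehat{\lambda_\zeta}(s)\,\widehat{\lambda_{z\zeta}}(t)\,d\zeta=\widehat\lambda(s)\widehat\lambda(t)\qquad(s,t\ge0).$$

This is the first condition in (3.2). The second follows from $\lambda\le M\mu$.

For the third, note that $w\le Mw_0\le M\mu(I)$ a.e. on any half-line $I$. For every Borel set $S\subset\mathbf T$, therefore,

$$\int_S\lambda_\zeta(I)\,d\zeta=\int_{I\cap\{\theta\in S\}}w\,dm\le M\mu(I)\int_Sd\zeta .$$

So $\lambda_\zeta(I)\le M\mu(I)$ for a.e. $\zeta$. Both $\nu_z(I\times J)$ and $\lambda(I)\lambda(J)$ then lie in $[0,M^2\mu(I)\mu(J)]$, which gives the third condition. □

**Remark 3.1** The coupling $\nu_z$ uses Aleksandrov's observation [18] that conditioning on an inner function preserves analyticity. Dependent Cauchy variables whose positive combinations are distributed like those of independent ones go back to Pitman and Williams [19]. For a related use of Lemma 3.2, see Dyakonov [20].

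## 4 Proofs of the main results

*Proof of Theorem 2.1* Assume (a). We prove (2.1) by induction on $r$, the case $r=1$ being trivial. By Lemma 3.4(2) with $p=r$, Hölder's inequality and linearity, it suffices to take $f_l(e)=\exp(\mathbf iU_l(e))$, where each $U_l$ is a positive form or zero. By stationarity we may take $n_1=0$.

Put $V=\sum_{l=2}^rU_l(T^{n_l}e)$. This is again a positive form or zero. Its support moves to infinity as the gaps grow, and the laws of all such $V$ are tight. By the induction hypothesis, it is enough to show that

$$\mathrm E\exp(\mathbf iU_1+\mathbf iV)-\mathrm E\exp(\mathbf iU_1)\,\mathrm E\exp(\mathbf iV)\to0 .\tag{4.1}$$

Suppose that this difference stays away from zero along a sequence $V_1,V_2,\dots$ of such forms. After passing to a subsequence, the $V_j$ have pairwise disjoint supports and $(U_1,V_j)$ converges in law. For fixed $y$, the indicators $\mathbf 1\{V_j\le y\}$ are pairwise nonpositively correlated. The Cauchy-Schwarz inequality gives

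$$\Big|\frac1N\sum_{j=1}^N\mathrm{Cov}\big(\mathbf 1\{U_1\le x\},\mathbf 1\{V_j\le y\}\big)\Big|\le N^{-1/2}.$$

If $x,y$ are continuity points of the limiting marginals, these covariances converge, and their limit must be zero. The limiting law is therefore a product law, a contradiction. This proves (4.1), and hence (c). Clearly (c) implies (b).

Next assume (a) and finite variance, and let $A,B$ be as in (d). By Lemma 3.3, a positive form supported in $A$ is independent of any positive form supported in $B$. Hence $\mathrm E[XY]=\mathrm EX\,\mathrm EY$ for $X\in\mathcal A_A$ and $Y\in\mathcal A_B$. Lemma 3.4(2) extends this to all square integrable functions of the two groups, which is (d).

Finally, suppose that (a) fails. Apply Theorem 2.2, proved independently below, with all $\xi_i$ equal to a single fair bit. The resulting sequence is not ergodic, so (b) fails. If the variance is finite, the covariances vanish beyond lag one. Statement (d) would then make the sequence 1-dependent, and hence ergodic. So (d) fails too. □

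*Proof of Theorem 2.2* Take the objects of Lemma 3.7. Let $\Sigma\subset\mathbf T$ be a Cantor set of arc length zero, and let $\iota:\mathbf R^{\mathbf Z}\to\Sigma$ be a Borel isomorphism. Put $Z_i=\iota(T^i\xi)$, and construct $e$ by (3.4) with $k=1$. Construct $e^*$ in the same way with the single measure $\kappa=0$.

Since $Z$ and $\xi$ generate the same $\sigma$-field, Lemma 3.6 gives (2), (3) and the stated properties of $e^*$. It also shows that $e$ is stationary and LNQD with marginal $\mu$.

To prove (1), choose a Borel set $R\subset\mathbf R$ whose complement is Lebesgue null and carries the singular part of $\mu$. Put

$$\Gamma=\{(x,y)\in R\times R:\ \theta(y)/\theta(x)\in\Sigma\}.$$

On $R\times R$, the measure $\mu\otimes\mu$ is absolutely continuous with respect to $m\otimes m$. Under $m\otimes m$, the ratio $\theta(y)/\theta(x)$ is uniform. Hence $(\mu\otimes\mu)(\Gamma)=0$. By (3.3) and Lemma 3.7, for $z\in\Sigma$ the restriction of $\pi_{\kappa_z}$ to $\Gamma$ is exactly $\nu_z/(8M^2)$.

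Condition on $(\eta,Z)$. If $(i,i+1)$ is not matched, then $(e_i,e_{i+1})$ has law $\mu\otimes\mu$ and a.s. lies outside $\Gamma$. The matched pairs fall in $\Gamma$ independently, each with probability $1/(8M^2)$. Almost surely there are infinitely many matched pairs with $i\ge0$. Thus

$$N=\min\{i\ge0:(e_i,e_{i+1})\in\Gamma\}$$

is a.s. finite. By Lemma 3.7(2),

$$\theta(e_{N+1})/\theta(e_N)=Z_N=\iota(T^N\xi)\quad\text{a.s.}$$

Define $\Psi(e)$ to be the coordinate with index $-N$ of $\iota^{-1}(\theta(e_{N+1})/\theta(e_N))$, and set $\Psi(e)=0$ if $N=\infty$. This Borel map does not depend on $\xi$, and $\Psi(e)=\xi_0$ a.s. Joint stationarity gives (1).

By (1), $\xi$ is a factor of $e$. Conversely, (3.4) can be carried out using one independent uniform variable at each site, so $e$ is a factor of the product of $\xi$ with an i.i.d. sequence. Ergodicity, weak mixing and mixing are each preserved under factors and under products with an i.i.d. sequence. This proves (4). □

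*Proof of Theorem 2.3(1)* We first show that for each real $s$,

$$\sup_{P\in\mathcal P(\mu)}\mathrm E_P\Big|\frac1n\sum_{i=1}^n\exp(\mathbf is\varepsilon_i)-\widehat{G_P}(s)\Big|\to0,\tag{4.2}$$

where $\widehat{G_P}$ is the characteristic function of $G_P$.

If $U$ is a positive form, all but finitely many of its translates have support disjoint from that of $U$. Lemma 3.3 and (3.1) therefore give

$$\mathrm E_P\Big|\frac1n\sum_{i=1}^n\exp(\mathbf iU(T^ie))-\mathrm E_P\exp(\mathbf iU)\Big|^2\le \frac Cn,\tag{4.3}$$

with $C$ depending only on $\mu$ and the coefficients of $U$.

Restricting the filter to $|j|\le J$ changes $\exp(\mathbf is\varepsilon_0)$ by at most $|s|\,\|e_0\|_2\sum_{|j|>J}|a_j|$ in $L^2$. Hence, for each $\delta>0$, either $\exp(\mathbf is\varepsilon_0)$ or its conjugate is within $\delta$ in $L^2(P)$ of an element of $\mathcal A_{\mathbf Z}$ that does not depend on $P$. This is immediate if the filter has constant sign, and it follows from Lemma 3.4(1) if $\Lambda(\mu)=-\infty$. By (4.3), the upper limit in (4.2) is at most $2\delta$. This proves (4.2).

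We now pass to the residuals. By (A2) and (A3), at most $Cnh_n$ of the weights in (1.2) are nonzero, and each is at most $C/(nh_n)$ in absolute value. For $t\in[h_n,1-h_n]$, a Riemann sum estimate shows that their sum is $1+O(1/(nh_n))$. So the bias of $g_n(t)$ is uniformly bounded on $[0,1]$ and tends to zero uniformly on $[h_n,1-h_n]$. By (3.1) and Young's convolution inequality,

$$\mathrm{Var}_P(g_n(t))\le \frac{C}{nh_n}\,\mathrm{Var}(e_0)\Big(\sum_j|a_j|\Big)^2 .$$

Only $O(nh_n)$ design points lie outside $[h_n,1-h_n]$. Consequently

$$\sup_{P\in\mathcal P(\mu)}\frac1n\sum_{i=1}^n\mathrm E_P|g_n(t_i)-g(t_i)|\to0 .$$

Together with (4.2), this shows that $D_n(s)=\sup_P\mathrm E_P|\widehat{G_n}(s)-\widehat{G_P}(s)|$ tends to zero for every $s$. The first absolute moments of the errors and residuals are uniformly bounded, so $D_n$ is Lipschitz and $D_n(s)\le C|s|$.

By Chebyshev's inequality, convolution with $N(0,\tau^2)$ moves any law by at most $\tau^{2/3}$ in the Lévy metric. Fourier inversion for the two smoothed laws gives

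$$\sup_{P\in\mathcal P(\mu)}\mathrm E_P\,L(G_n,G_P)\le2\tau^{2/3}+\frac1\pi\int_0^\infty\frac{D_n(s)}{s}\exp(-\tau^2s^2/2)\,ds .$$

Let $n\to\infty$, using dominated convergence, and then let $\tau\to0$. □

*Proof of Theorem 2.3(2)* Write $s_0\varepsilon_0=\sum_iv_ie_i$, where $v_i=s_0a_{-i}$. Since the filter takes both signs, we can choose a real $s_0\neq0$ and an integer $k\ge1$ such that

$$\mathrm E|e_0|\sum_i|v_i|<1\quad\text{and}\quad I=\{i:v_i<0<v_{i+k}\}\ne\emptyset.\tag{4.4}$$

As $v_i\to0$ when $|i|\to\infty$, the pairs $(-v_i,v_{i+k})$, $i\in I$, have a lexicographically largest value $(\alpha,\beta)$. It is attained on a finite nonempty set $I_0\subset I$.

By Lemma 3.1, there is an integrable $q$ with $|q|=\mu'$ and $\widehat q=0$ on $[0,\infty)$. The function $\widehat q$ is continuous and not identically zero. After multiplying $q$ by $\exp(\mathbf is_1x)$ for a suitable $s_1\le0$, we may assume that $\sup\{s:\widehat q(s)\ne0\}=0$.

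We can therefore choose $0<\delta<\min(\alpha,\beta)$ with $\widehat q(-\delta)\ne0$, and so small that

$$-v_i>\alpha-\delta\ \text{ and }\ v_{i+k}>\beta-\delta\quad\Longrightarrow\quad i\in I_0.\tag{4.5}$$

Define the complex measure

$$\rho(dx,dy)=q(x)\overline{q(y)}\exp\big(\mathbf i(\alpha-\delta)x-\mathbf i(\beta-\delta)y\big)\,dx\,dy .$$

Then $|\rho|\le\mu\otimes\mu$ and

$$\widehat\rho(s,t)=\widehat q(s+\alpha-\delta)\,\overline{\widehat q(\beta-\delta-t)} .$$

This vanishes unless $-s>\alpha-\delta$ and $t>\beta-\delta$. The transform of $\overline\rho$ is $\overline{\widehat\rho(-s,-t)}$, which vanishes unless $s>\alpha-\delta$ and $-t>\beta-\delta$. Hence

$$\kappa_z=z\rho+\overline{z\rho}$$

is admissible for every complex $z$ with $|z|\le1/16$.

Let $Q_z$ be the law of the sequence (3.4) with $Z_i\equiv z$. By Lemma 3.6(3), it is NA and $k$-dependent. Put

$$\psi(z)=\mathrm E_{Q_z}\exp\Big(\mathbf i\sum_iv_ie_i\Big).$$

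We claim that $\psi$ is not constant. Given $\eta$, the expectation factorizes over the matched pairs and the remaining sites. The factor of a matched pair $(i,i+k)$ is

$$\widehat{\pi_0}(v_i,v_{i+k})+z\,\widehat\rho(v_i,v_{i+k})+\overline{z\,\widehat\rho(-v_i,-v_{i+k})} .$$

It depends on $z$ only if $|v_i|>\alpha-\delta$, and this holds for finitely many $i$. Thus $\psi$ is a polynomial in $z$ and $\bar z$. By (4.5), its coefficient of the monomial $z$ is

$$|\widehat q(-\delta)|^2\sum_{i\in I_0}\mathrm E_{Q_0}\Big[\mathbf 1\{\eta_i=1,\eta_{i+k}=0\}\exp\Big(\mathbf i\sum_{j\ne i,\,i+k}v_je_j\Big)\Big].$$

Given $\eta$, every $e_j$ has law $\mu$. Each expectation in this sum therefore has real part at least $\frac14(1-\mathrm E|e_0|\sum_j|v_j|)$, which is positive by (4.4). The coefficient is nonzero, and the claim follows.

Choose $z$ with $\psi(z)\ne\psi(0)$, and set

$$P_0=Q_0,\qquad P_1=\tfrac12(Q_0+Q_z).$$

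The law $P_1$ is that of (3.4) when all $Z_i$ equal a single random variable, uniform on $\{0,z\}$. By Lemma 3.6(2), both laws belong to $\mathcal P(\mu)$ and have the stated covariances. By the choice of $z$, we have $G_{P_0}\ne G_{P_1}$.

Since $P_0\le2P_1$, the triangle inequality gives, for any estimator,

$$L(G_{P_0},G_{P_1})\le\mathrm E_{P_0}L(\widetilde G_n,G_{P_0})+2\,\mathrm E_{P_1}L(\widetilde G_n,G_{P_1}).$$

The assertion follows with $c=L(G_{P_0},G_{P_1})/3$. □

*Proof of Corollary 2.1* If $\mu'$ vanishes on a set of positive Lebesgue measure, then $\Lambda(\mu)=-\infty$. If $\int\exp(\delta x)\mu(dx)<\infty$, the same follows by integrating

$$\log\mu'(x)\le\mu'(x)\exp(\delta x)-\delta x$$

against $m$ over $\{x:\delta x>0\}$.

For a Student law, $|\log\mu'(x)|\le C\log(2+|x|)$, so $\Lambda(\mu)$ is finite. Finally, $\int|x|^\beta\,m(dx)<\infty$ if and only if $\beta<1$. Theorem 2.3 now gives all the assertions. □
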